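\documentclass[letterpaper,10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{probl}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\bar d}
\newcommand{\eps}{\epsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{Laplacian Spectra of Unions of Random Graphs from the Moment of Connection, for Hosts with Local Resistances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
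\maketitle

\begin{abstract}
Rates of consensus are governed by Laplacian eigenvalues, and when links are unreliable the relevant graph is often a union of random subgraphs of a fixed host. Known spectral estimates for general hosts need many more edges than connectivity does. This paper describes the whole Laplacian of the union when it first becomes connected, and at all later times, for every \emph{local} host. A host is local if its minimum degree is large and the effective resistance across each edge $uv$ is at most slightly more than $1/d_u+1/d_v$. Examples are all graphs of large algebraic connectivity and all connected edge-transitive graphs of large minimum degree. For such a host, with probability $1-\eps$, the following hold as soon as no vertex is isolated. The Laplacian is within a factor $1\pm\eps$ of the host's Laplacian reweighted by the observed degrees. Every normalized Laplacian eigenvalue is within a factor $1\pm\eps$ of the host's. The algebraic connectivity is at least $1-\eps$ times the smaller of the union's minimum degree and the algebraic connectivity of the expected Laplacian, with a matching upper bound if the host is regular or all expected degrees are large. The locality required depends only on $\eps$, and an example shows that it cannot be dropped.
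\end{abstract}

\section{Introduction}\label{sec:intro}
In networked control and optimization, a host graph $G$ records which agents are able to communicate, and at each step only a random subset of its links works. The links seen so far form a union graph. Its connectivity decides whether agreement is possible, and its Laplacian eigenvalues measure how quickly averaging over it produces agreement~\cite{mesbahi}.

Bjorkman, Hale, Lamkin, Robinson and Thompson~\cite{source}, following~\cite{hale}, posed the problem of analyzing this union for a given finite host, with no relation assumed between the edge probability and the number of nodes $n$. They bounded its expected algebraic connectivity from the degree sequence of $G$, and deduced a lower bound on the probability of connection. Their bounds concern high edge probabilities. The underlying question remains: what is the spectrum of the union when it first becomes connected, and how does it develop afterwards?

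We answer this question for hosts that are \emph{$\eta$-local}, meaning that all degrees are at least $1/\eta$ and each edge $uv$ has effective resistance at most $(1+\eta)(1/d_u+1/d_v)$. Let $U$ be the union, let $p$ be the probability that it contains a given edge of $G$, and let $\theta_v$ be the degree of $v$ in $U$ divided by its expectation. For every $\eps$ there is an $\eta$ such that, for every $\eta$-local host, with probability $1-\eps$, at all times at which $U$ has no isolated vertex,
\[
\sum_{uv\in E(U)}(f_u-f_v)^2=(1\pm\eps)\sum_{uv\in E(G)}p\,\theta_u\theta_v\,(f_u-f_v)^2\qquad\text{for all } f\in\R^V .
\]
Thus the degrees are the only randomness that the Laplacian retains. On the same event, all normalized Laplacian eigenvalues of $U$ are within a factor $1\pm\eps$ of those of $G$, however small they are. If the host is regular, or once all expected degrees exceed a constant, we also obtain
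\[
\lambda_2(U)=(1\pm\eps)\min\{\delta(U),\ p\,\lambda_2(G)\},
\]
where $\delta$ denotes minimum degree. The lower bound needs neither condition. No bound is placed on $n$ or on the ratios between degrees.

For arbitrary hosts, Chung and Horn~\cite{chunghorn} and Oliveira~\cite{oliveira} compared the normalized spectra of $U$ and $G$. Oliveira's error is additive and of order $\sqrt{\log n/(p\,\delta(G))}$. Sampling by effective resistance~\cite{ss,tropp} gives a multiplicative error $\eps$ once $p$ exceeds a constant times $\eps^{-2}\log n$ times the largest edge resistance. Neither estimate is informative when the last isolated vertex of a regular host disappears, because then $p\,\delta(G)\le(1+o(1))\log n$.

The closest results near the threshold concern the complete host. Hoffman, Kahle and Paquette~\cite{hkp}, building on Coja-Oghlan~\cite{coja}, proved that at the connection time all nonzero normalized eigenvalues are $1+O(1/\sqrt{\log n})$. Kolokolnikov, Osting and von Brecht~\cite{kob} found the asymptotics of $\lambda_2$ for $p=c\log n/n$ with $c>1$ by comparison with the minimum degree. Deng, Ling and Strohmer~\cite{dls} studied the Laplacians of two-block models at this density. In these models the expected adjacency matrix has essentially bounded rank and the normalized gap is of constant order. A local host can have an arbitrarily small gap and many small eigenvalues, so additive error bounds do not suffice here.

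That connectivity arrives with the last isolated vertex is classical for complete graphs~\cite{bt} and hypercubes~\cite{bollobas}. Diskin and Geisler~\cite{dg} proved it for regular hosts under edge-expansion conditions. For local hosts it is a by-product of our spectral statement.

Several ingredients come from earlier work. The approximation of resistances by $1/d_u+1/d_v$ was studied by von Luxburg, Radl and Hein~\cite{lrh}. Product weights $\theta_u\theta_v$ are familiar from degree-corrected block models~\cite{kn}. Separating the vertices of atypical degree from the rest is the strategy of~\cite{coja,hkp}. Our matrix inequality extends one of Hsu, Kakade and Zhang~\cite{hkz} by giving each summand its own exponential parameter, which is how $n$ is removed from the estimates.

Although the bounds are uniform in $n$ and $p$, the value of $\eta$ produced by the proof is extremely small. They are not numerical bounds for small networks, and for the complete host the rate in~\cite{hkp} is better than ours.

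Section~\ref{sec:review} gives definitions and states the problem. Section~\ref{sec:conc} develops the probabilistic estimates, and Section~\ref{sec:main} uses them to prove the main results. Section~\ref{sec:specific} treats particular hosts, and Section~\ref{sec:conclusion} concludes.

\section{Review of Graph Theory and Problem Statement}\label{sec:review}
We write $x=(1\pm\eps)y$ for $(1-\eps)y\le x\le(1+\eps)y$. For matrices the same notation refers to the semidefinite order $\preceq$.

\subsection{Basic Graph Theory}
The host $G=(V,E)$ is a connected simple graph on $n\ge 2$ vertices with degrees $d_v$. For an edge $e=uv$ put $d_e=\min\{d_u,d_v\}$. The Laplacian $L=D-A$ has quadratic form
\[
\En(f)=\sum_{uv\in E}(f_u-f_v)^2,
\]
and $\En(f,f')$ is the associated bilinear form. The eigenvalues of $L$ are $0=\lambda_1(G)\le\lambda_2(G)\le\cdots$, and those of $I-D^{-1}A$, the \emph{normalized} eigenvalues, are $0=\nu_1(G)\le\nu_2(G)\le\cdots$. Every graph satisfies Fiedler's inequality $\lambda_2\le\frac{n}{n-1}\delta$~\cite{fiedler}. The effective resistance $R_{uv}$ is the maximum of $(f_u-f_v)^2/\En(f)$ over nonconstant $f$.

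\begin{defn}
Let $\eta\in(0,1)$. The host $G$ is \emph{$\eta$-local} if $\delta(G)\ge1/\eta$ and
\[
R_{uv}\le(1+\eta)\Big(\frac1{d_u}+\frac1{d_v}\Big)\qquad\text{for every edge }uv. \tag*{$\triangle$}
\]
\end{defn}

Foster's theorem~\cite{foster} states that $\sum_{uv\in E}R_{uv}=n-1$, whereas $\sum_{uv\in E}(1/d_u+1/d_v)=n$. So the resistance condition holds on average in every graph, and locality asks for it on each edge.

Throughout the paper, $g$ and $h$ denote the following functions of $f\in\R^V$:
\[
g_v=\frac1{d_v}\sum_{w\sim v}f_w,\qquad h=f-g .
\]

\begin{lem}\label{lem:smooth}
We have $\sum_vd_vh_v^2\le2\En(f)$ and $\En(g)\le\En(f)$. For every edge $e=uv$,
\begin{equation}\label{eq:excess}
\max_{f\ \mathrm{nonconstant}}\frac{(g_u-g_v)^2}{\En(f)}=R_{uv}-\frac1{d_u}-\frac1{d_v}+\frac2{d_ud_v}.
\end{equation}
If $G$ is $\eta$-local, this quantity is at most $4\eta/d_e$.
\end{lem}
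\emph{Proof:} Cauchy--Schwarz gives $d_vh_v^2\le\sum_{w\sim v}(f_v-f_w)^2$, which proves the first bound. The second holds because $D^{-1}A$ is self-adjoint for the degree-weighted inner product and has spectrum in $[-1,1]$.

Let $b=\one_u-\one_v$. Then $g_u-g_v=c^Tf$ with $c=b-LD^{-1}b\perp\one$. The maximum is therefore
\[
c^TL^+c=R_{uv}-2b^TD^{-1}b+b^TD^{-1}LD^{-1}b,
\]
which equals the right side of~\eqref{eq:excess}. The last claim is immediate. \done

\begin{lem}\label{lem:examples}
The host is $\eta$-local if $\lambda_2(G)\ge2/\eta$. It is also $\eta$-local if it is edge-transitive and $\delta(G)\ge1/\eta$.
\end{lem}
\emph{Proof:} In the first case Fiedler's inequality gives $\delta(G)\ge1/\eta$. The number $g_u-g_v$ is the inner product of $f$ with the difference of two nonnegative vectors of squared lengths $1/d_u$ and $1/d_v$. For $f\perp\one$ this gives $(g_u-g_v)^2\le(1/d_u+1/d_v)\En(f)/\lambda_2(G)$, and we apply~\eqref{eq:excess}. In the second case neither $R_{uv}$ nor $1/d_u+1/d_v$ depends on the edge, and Foster's theorem applies. \done

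\subsection{Random Graphs and Their Unions}
Give the edges of $G$ independent exponential arrival times of mean $1$, and let $U_t$ consist of the edges that have arrived by time $t$. Each edge is present with probability $p=p(t)=1-e^{-t}$, and we put $q=1-p$.

This process contains the model of~\cite{source}. Suppose that at step $j$ each edge of $G$ works independently with probability $p_j<1$. The unions of the first $T$ graphs, $T=1,2,\dots$, have the joint law of $U_t$ at the times $t=-\sum_{j\le T}\log(1-p_j)$. A statement that holds for all $t$ simultaneously thus covers all $T$ and all time-varying probabilities.

Let $N_t(v)$ be the neighborhood of $v$ in $U_t$ and $k_v=k_v(t)$ its size. Put $\bd_v=pd_v$, $\bd_e=pd_e$ and $\theta_v=k_v/\bd_v$. Let $L_t$ and $\En_t$ be the Laplacian and quadratic form of $U_t$. Let $\tau$ be the first time at which $U_t$ has no isolated vertex.

\begin{defn}
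The \emph{degree-corrected Laplacian} $L_t^*$ is the Laplacian of $G$ with weight $p\,\theta_u\theta_v$ on the edge $uv$. Its quadratic form is denoted $\En_t^*$. \hfill$\triangle$
\end{defn}

\subsection{Problem Statement}
\begin{probl}\label{prob}
Given a host $G$, determine the Laplacian and the spectrum of $U_t$, up to a small relative error, from the first time that $U_t$ is connected onward. \hfill$\diamond$
\end{probl}

\subsection{Differences with Concentration Around the Mean}
Problem~\ref{prob} cannot be solved by showing that $L_t$ is close to its mean $pL$. On the complete host, $U_\tau$ has a vertex of degree $1$, although the expected degree is about $\log n$. Even at twice that time, some degrees differ from their means by a constant factor. We will first identify the exact contribution of the degrees to $L_t-pL$. We will then show that vertices of atypical degree are too scattered to interact with one another or with the slowly varying functions on $G$.

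\section{Concentration Near the Connection Time}\label{sec:conc}
\subsection{Conventions and Scalar Estimates}
Fix $M\ge2$ and $\alpha\in(0,1/10)$, and let $G$ be $\eta$-local with $\eta$ small. Put
\[
\ell_v=td_v,\qquad \ell_e=td_e,\qquad \mu=\mu(t)=\sum_ve^{-\ell_v},\qquad r=t/p .
\]
Thus $\mu$ is the expected number of isolated vertices, and $\ell_v=r\bd_v$. Call $t$ \emph{admissible} if $t\,\delta(G)\ge1/M$ and $\mu(t)\le M$. The admissible times form an interval $[t_0,\infty)$.

In this section $t$ is admissible. Asymptotic notation refers to $\eta\to0$ and is uniform in $G$ and $t$. Implied constants may depend on $M$, $\alpha$ and the number $a$ below.

\begin{defn}
A nonnegative random variable $Z$ is \emph{negligible} if $\Pb[Z>a]=o(\mu)$ for each fixed $a\in(0,1)$. \hfill$\triangle$
\end{defn}

Finite sums and square roots of negligible variables are negligible. So is any nonnegative variable of mean $o(\mu)$.

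Since $1\le r\le1+t$ and $(1+t)e^{(1-t)/2}\le2$, we have
\begin{equation}\label{eq:r}
qe^{r/2}\le 2/r,\qquad \bd_v\ge1/(2M),\qquad r\le2\ \text{ if }\ p\le1/2 .
\end{equation}
Charging each edge to an endpoint of smaller degree gives the first of the bounds
\begin{equation}\label{eq:count}
\sum_{e\in E}\frac{e^{-\ell_e}}{d_e}\le\mu,\qquad |\{v:\ell_v\le H\}|\le e^H\mu\quad\text{for all }H,
\end{equation}
and the second is clear. The averages $m_v=d_v^{-1}\sum_{w\sim v}e^{-\ell_w}$ satisfy
\begin{equation}\label{eq:m}
m_v\le\min\{M\eta,\ e^{-t/\eta}\},\qquad\sum_vm_v\le2\mu ,
\end{equation}
where the last inequality uses~\eqref{eq:count}.

Let $\xi_e$ be the indicator that $e\in U_t$, and let $\zeta_e=\xi_e-p$. We fix an orientation of $G$ in which each vertex $v$ has at least $d_v/3$ incoming and $d_v/3$ outgoing edges. One exists because every graph has an orientation whose in- and out-degrees differ by at most one.

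\begin{lem}\label{lem:scalar}
For any $t>0$ and $|\lambda|\le r/2$, we have $\E e^{\lambda\zeta_e}\le1+\lambda^2p/r$. If $c_e\in[0,1]$ and $\sum_ec_e\le d$, then for $x>0$,
\[
\Pb\Big[\Big|\sum_ec_e\zeta_e\Big|\ge xpd\Big]\le2\exp\big(-\min\{x,x^2\}\,td/4\big).
\]
\end{lem}
\emph{Proof:} We have $\E e^{\lambda\zeta_e}\le1+\frac12\lambda^2pqe^{|\lambda|}$, and the first inequality in~\eqref{eq:r} holds for all $t$. This proves the first claim. It gives $\E\exp(\pm\sigma r\sum_e c_e\zeta_e)\le e^{\sigma^2td}$ for $0\le\sigma\le1/2$. Apply Markov's inequality with $\sigma=\min\{x,1\}/2$. \done

In particular, $\Theta_t=\max_v\theta_v$ satisfies
\begin{equation}\label{eq:Theta}
\Pb[\Theta_t>\Theta]\le2e^{-(\Theta-5)/(4M)}\mu\qquad\text{for }\Theta\ge5 .
\end{equation}

\begin{lem}\label{lem:start}
We have $\Pb[\tau\le t_0]\le3/M$.
\end{lem}
\emph{Proof:} If $t_0\delta(G)=1/M$, a vertex of minimum degree is isolated at time $t_0$ with probability $e^{-1/M}\ge1-1/M$. Otherwise $\mu(t_0)=M$. The isolation indicators of nonadjacent vertices are independent. For an edge $e=uv$ their covariance is
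\[
pq^{d_u+d_v-1}\le\frac{q^{d_e}}{d_e}\cdot d_e\,p\,q^{d_e-1}\le\frac{e^{-\ell_e}}{d_e}.
\]
By~\eqref{eq:count}, the number of isolated vertices has variance at most $3M$. Chebyshev's inequality finishes the proof. \done

\subsection{A Matrix Inequality with Several Scales}
Let $\psi(x)=e^x-1-x$. When all $\sigma_i$ are equal, the next lemma is essentially Theorem~2 of~\cite{hkz}.

\begin{lem}\label{lem:matrix}
Let $X_1,\dots,X_m$ be independent bounded random symmetric matrices. Suppose that $\E e^{\sigma_iX_i}\preceq I+\sigma_i\Gamma_i$ for numbers $\sigma_i>0$ and deterministic symmetric matrices $\Gamma_i$. Then for $a>0$,
\[
\Pb\Big[\lambda_{\max}\Big(\sum_i(X_i-\Gamma_i)\Big)\ge a\Big]\le\sum_i\frac{\sigma_i\tr(\Gamma_i-\E X_i)}{\psi(a\sigma_i)} .
\]
\end{lem}
\emph{Proof:} We first claim that $\psi(\sigma x)/\psi(\sigma a)$ is nonincreasing in $\sigma>0$ whenever $x\le a$. This is clear for $x=0$. Otherwise its logarithmic derivative is $(\chi(\sigma x)-\chi(\sigma a))/\sigma$, where $\chi(y)=y\psi'(y)/\psi(y)$. For $y>0$, $\chi(y)$ is the mean of a Poisson variable of parameter $y$ conditioned to be at least $2$. It is therefore increasing and at least $2$. For $y<0$ we have $\chi(y)\le2$, because $2\psi(y)-y\psi'(y)=(2-y)e^y-2-y$ is decreasing and vanishes at $0$. This proves the claim.

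Order the summands so that $\sigma_1\le\dots\le\sigma_m$. Put
\[
\Sigma_i=\sum_{j\le i}(X_j-\Gamma_j),\qquad\Phi_i=\frac{\tr\psi(\sigma_i\Sigma_i)}{\psi(\sigma_ia)},\qquad\Phi_0=0 .
\]
Lieb's theorem and Jensen's inequality give $\E\tr e^{H+X}\le\tr e^{H+\log\E e^X}$ for every fixed symmetric $H$~\cite{lieb,tropp}. Also $\log\E e^{\sigma_iX_i}\preceq\E e^{\sigma_iX_i}-I\preceq\sigma_i\Gamma_i$. Hence
\[
\E\big[\tr\psi(\sigma_i\Sigma_i)\mid X_1,\dots,X_{i-1}\big]\le\tr\psi(\sigma_i\Sigma_{i-1})+\sigma_i\tr(\Gamma_i-\E X_i).
\]
The last term is nonnegative, since $e^x\ge1+x$. If $\lambda_{\max}(\Sigma_{i-1})<a$, the claim gives $\tr\psi(\sigma_i\Sigma_{i-1})/\psi(\sigma_ia)\le\Phi_{i-1}$.

Stop at the first $i$ with $\lambda_{\max}(\Sigma_i)\ge a$, or at $m$ if there is none. The expected stopped value of $\Phi$ is at most the sum in the statement. That value is nonnegative, and it is at least $1$ if the level $a$ was reached. \done

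We always take $\sigma_i=3\ell_i/a$, where $\ell_i\ge1/M$ is a scale attached to the $i$th summand. Then $\sigma_i/\psi(a\sigma_i)=O(e^{-2\ell_i})$. So if $\E X_i\succeq0$ for all $i$, we have $\Pb[\lambda_{\max}(\sum_i X_i)>2a]=o(\mu)$ provided that
\begin{equation}\label{eq:crit}
\Big\|\sum_i\Gamma_i\Big\|=o(1)\qquad\text{and}\qquad\sum_ie^{-2\ell_i}\tr\Gamma_i=o(\mu).
\end{equation}

\subsection{The Contribution of the Degrees}
Give $\one^\perp$ the inner product $p\En(\cdot,\cdot)$ and fix an orthonormal basis. Linear functionals of $f$ then become vectors, and quadratic forms become symmetric matrices. Let $\by_{vw}$ represent $f\mapsto g_v-g_w$, and write $\by_e$ for it when the sign is irrelevant. Let $\bh_v$ represent $f\mapsto h_v$. Lemma~\ref{lem:smooth} says that
\begin{equation}\label{eq:frame}
\sum_v\bd_v\bh_v\bh_v^T\preceq2I,\qquad p\sum_e\by_e\by_e^T\preceq I,\qquad|\by_e|^2\le\frac{4\eta}{\bd_e}.
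\end{equation}
The first of these implies
\begin{equation}\label{eq:bessel}
\Big|\sum_wc_w\bh_w\Big|^2\le2\sum_w\frac{c_w^2}{\bd_w}\qquad\text{for all real }c_w .
\end{equation}

\begin{lem}\label{lem:yy}
The variable $\|\sum_e\zeta_e\by_e\by_e^T\|$ is negligible.
\end{lem}
\emph{Proof:} Take $X_e=\pm\zeta_e\by_e\by_e^T$ at scale $\ell_e$. We have $\sigma_e|\by_e|^2\le12\eta r/a\le r/2$. By Lemma~\ref{lem:scalar} we may use $\Gamma_e=(12\eta/a)\,p\,\by_e\by_e^T$. Then $\|\sum_e\Gamma_e\|=O(\eta)$ and $\tr\Gamma_e=O(\eta^2/d_e)$, so~\eqref{eq:count} gives~\eqref{eq:crit}. \done

For adjacent $v,w$ define
\[
\bz_{vw}=2\by_{vw}-\bh_w,\qquad\bx_v=\sum_{w\sim v}\zeta_{vw}\bz_{vw}.
\]
By~\eqref{eq:frame}, for $e=vw$,
\begin{equation}\label{eq:z}
p\sum_v\sum_{w\sim v}\bz_{vw}\bz_{vw}^T\preceq20I,\qquad|\bz_{vw}|^2\le\frac{32\eta}{\bd_e}+\frac4{\bd_w}\le\frac{36}{\bd_e}.
\end{equation}
The vectors $\bz_{vw}$ are too long for the argument of Lemma~\ref{lem:yy}. We gain the missing factor by collecting edges into groups, within which there is cancellation.

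\begin{lem}\label{lem:xx}
There is a negligible $Z$ such that $\|\sum_v\bx_v\bx_v^T/\bd_v\|\le(1+\Theta_t)Z$.
\end{lem}
\emph{Proof:} Let $J=(\log\log(1/\eta))^{1/4}$. Call $v$ \emph{light} if $\bd_v<J^2$, and \emph{heavy} otherwise.

If there is a light vertex, then $p<J^2\eta\le1/2$ and so $r\le2$. By~\eqref{eq:count} there are at most $e^{2J^2}\mu$ light vertices. At most $M\eta^{-1/2}$ vertices $w$ have $\ell_w\le\frac12\log(1/\eta)$, and they form a fraction at most $M\eta^{1/2}$ of any neighborhood. Thus~\eqref{eq:r} and~\eqref{eq:z} give
\[
\frac{\E|\bx_v|^2}{\bd_v}\le\frac1{d_v}\sum_{w\sim v}|\bz_{vw}|^2=O\Big(\frac1{\log(1/\eta)}\Big).
\]
As $e^{2J^2}=o(\log(1/\eta))$, the light vertices contribute a matrix of expected trace $o(\mu)$.

Now let $v$ be heavy. Sort its edges by direction and by the value of $\lfloor\log_2(d_v/d_e)\rfloor$. Since $\bd_e\ge1/(2M)$, there are $O(\log\bd_v)$ classes. Cut each class into groups of $\lfloor J/p\rfloor$ edges and at most one smaller group. The number of groups at $v$ is at most $2\bd_v/J+O(\log\bd_v)=O(\bd_v/J)$. For a group $Q$ at $v$ put
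\[
\bx_Q=\sum_{vw\in Q}\zeta_{vw}\bz_{vw},\qquad n_Q=\sum_{e\in Q}|\zeta_e|,\qquad X_Q=\frac{\bx_Q\bx_Q^T}{n_Q+J}.
\]
The $n_Q$ at $v$ sum to at most $k_v+\bd_v$. Cauchy--Schwarz therefore gives
\[
\frac{\bx_v\bx_v^T}{\bd_v}\preceq\frac1{\bd_v}\Big(\sum_{Q\text{ at }v}(n_Q+J)\Big)\sum_{Q\text{ at }v}X_Q\preceq O(1+\Theta_t)\sum_{Q\text{ at }v}X_Q .
\]
The groups of outgoing edges, taken over all heavy vertices, are disjoint. Their matrices $X_Q$ are thus independent, and the same holds for incoming edges. It suffices to verify~\eqref{eq:crit} for each of these two families.

Let $d_Q=\min_{e\in Q}d_e$, and give $X_Q$ the scale $\ell_Q=td_Q$. By~\eqref{eq:frame} and~\eqref{eq:bessel}, $|\bx_Q|^2\le(32\eta n_Q^2+4n_Q)/(pd_Q)$. Hence $\|X_Q\|\le5n_Q/(Jpd_Q)$, and
\[
\sigma_Q\|X_Q\|\le\lambda n_Q,\qquad\text{where }\lambda=\frac{15r}{aJ}\le\frac r2 .
\]
It follows that
\[
\E e^{\sigma_QX_Q}\preceq I+\frac{\sigma_Q}J\,\E\big[\bx_Q\bx_Q^Te^{\lambda n_Q}\big].
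\]
Using $\E|\zeta_e|=2pq$, $\E\zeta_e^2=pq$, $\E\zeta_e=0$ and $qe^\lambda\le2/r$, we obtain
\[
1\le\E e^{\lambda|\zeta_e|}\le1+O(p/J),\qquad\E\big[\zeta_e^2e^{\lambda|\zeta_e|}\big]\le2p,\qquad\big|\E\big[\zeta_ee^{\lambda|\zeta_e|}\big]\big|=O(p/J).
\]
Because $|Q|\le J/p$, independence shows that for all real $z_e$,
\[
\E\Big[\Big(\sum_{e\in Q}\zeta_ez_e\Big)^2e^{\lambda n_Q}\Big]\le O(p)\sum_{e\in Q}z_e^2+O\Big(\frac{p^2}{J^2}\Big)\Big(\sum_{e\in Q}|z_e|\Big)^2\le O(p)\sum_{e\in Q}z_e^2 .
\]
So we may take $\Gamma_Q=O(p/J)\sum_{vw\in Q}\bz_{vw}\bz_{vw}^T$. By~\eqref{eq:z}, $\|\sum_Q\Gamma_Q\|=O(1/J)$. Every $e\in Q$ has $\ell_e\le2\ell_Q$, so
\[
\sum_Qe^{-2\ell_Q}\tr\Gamma_Q\le O(1/J)\sum_e\frac{e^{-\ell_e}}{d_e}=O(\mu/J).
\]
This is~\eqref{eq:crit}. \done

\begin{lem}\label{lem:additive}
There is a negligible $Z$ such that, for all $f$,
\[
\Big|\En_t(f)-p\En(f)-\sum_v(k_v-\bd_v)h_v^2\Big|\le(1+\Theta_t)\,Z\,p\En(f).
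\]
\end{lem}
\emph{Proof:} Let $z_{vw}=2(g_v-g_w)-h_w$. Expanding $f=g+h$ gives
\[
(f_v-f_w)^2=(g_v-g_w)^2+h_v^2+h_w^2+h_vz_{vw}+h_wz_{wv}.
\]
Multiply by $\zeta_{vw}$ and sum over edges. The expression inside the absolute value is then seen to equal
\[
\sum_{vw\in E}\zeta_{vw}(g_v-g_w)^2+\sum_vh_v\sum_{w\sim v}\zeta_{vw}z_{vw}.
\]
Lemma~\ref{lem:yy} bounds the first sum. For the second, use Cauchy--Schwarz with $\sum_v\bd_vh_v^2\le2p\En(f)$ and Lemma~\ref{lem:xx}. \done

\subsection{Vertices of Atypical Degree}
Define
\[
B_t=\{v:|\theta_v-1|>\alpha\},\qquad S_t=\{v:\theta_v<1/6\}\subseteq B_t .
\]
We first show that these sets carry little of the energy of $g$.

\begin{lem}\label{lem:rare}
Fix $c\in(0,1]$ and $K>0$. Let $X_v$, $v\in V$, be independent positive semidefinite random matrices with $\tr X_v\le K\eta$. Suppose that $\E X_v\preceq2e^{-c\ell_v}Y_v$, where $Y_v\succeq0$ and $\sum_vY_v\preceq KI$. Then $\|\sum_vX_v\|$ is negligible.
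\end{lem}
\emph{Proof:} Use the scales $\ell_v$. For small $\eta$ we have $\sigma_v\|X_v\|\le c\ell_v/2$, so we may take $\Gamma_v=e^{c\ell_v/2}\E X_v$. Let $H=\frac13\log(1/\eta)$. The $\Gamma_v$ with $\ell_v>H$ sum to a matrix of norm $O(e^{-cH/2})$. By~\eqref{eq:count}, the others have total trace $O(\eta e^{3H/2})=O(\sqrt\eta)$. Finally $\sum_ve^{-2\ell_v}\tr\Gamma_v=O(\eta\mu)$, so~\eqref{eq:crit} holds. \done

\begin{lem}\label{lem:bad}
There is a negligible $Z$ such that, for all $f\perp\one$,
\begin{align}
\sum_{v\in B_t}\sum_{w\sim v}(g_v-g_w)^2&\le Z\,\En(f),\label{eq:bad1}\\
\sum_{v\in S_t}\sum_{w\in N_t(v)}(g_v-g_w)^2&\le Z\,p\En(f),\label{eq:bad2}\\
\sum_{v\in B_t}g_v^2&\le Z\,\En(f)/\lambda_2(G).\label{eq:bad3}
\end{align}
The first two bounds are unchanged by adding a constant to $f$.
\end{lem}
\emph{Proof:} Let $B^+$ consist of the vertices $v$ for which the sum of $\zeta_e$ over the outgoing edges exceeds $\alpha\bd_v/2$ in absolute value. Let $S^+$ consist of those with fewer than $\bd_v/6$ outgoing edges in $U_t$. Define $B^-$ and $S^-$ using incoming edges. Then $B_t\subseteq B^+\cup B^-$ and $S_t\subseteq S^+\cap S^-$.

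For each of these four sets, membership is independent across vertices. By Lemma~\ref{lem:scalar} it has probability at most $2e^{-c\ell_v}$, where $c=\alpha^2/16$. For $S^\pm$ this uses the balance of the orientation. Moreover, if $e$ leaves $v$, monotonicity gives
\[
\Pb[e\in U_t,\ v\in S^+]\le p\,\Pb[v\in S^+],
\]
and likewise for $S^-$. By symmetry we treat only $B^+$ in~\eqref{eq:bad1} and~\eqref{eq:bad3}, and only outgoing edges and $S^+$ in~\eqref{eq:bad2}.

Call an ordered pair $(v,w)$ of neighbors \emph{steep} if $d_w<cd_v$. Its edge $e$ then has $c\ell_v>\ell_e$. In both~\eqref{eq:bad1} and~\eqref{eq:bad2}, the steep pairs contribute a matrix of expected trace at most
\[
\sum_e2e^{-\ell_e}\,p\,|\by_e|^2\le8\eta\mu,
\]
which is negligible. The other pairs satisfy $|\by_{vw}|^2\le4\eta/(c\bd_v)$. For them, apply Lemma~\ref{lem:rare} to
\[
X_v=\one\{v\in B^+\}\,p\sum_w\by_{vw}\by_{vw}^T\qquad\text{and to}\qquad X_v=\one\{v\in S^+\}\sum_{w:\,v\to w}\xi_{vw}\by_{vw}\by_{vw}^T,
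\]
where steep pairs are omitted. In both cases $\tr X_v\le4\eta/c$, and we can use $Y_v=p\sum_{w\sim v}\by_{vw}\by_{vw}^T$.

For~\eqref{eq:bad3}, let $Y_v$ represent the form $p\lambda_2(G)g_v^2$. Since $g_v^2\le\|f\|^2/d_v$, we have $\tr Y_v\le\eta$. Lemma~\ref{lem:smooth} and $\lambda_2(G)\le2\delta(G)$ give
\[
\sum_vg_v^2\le2\|f\|^2+2\|h\|^2\le10\,\En(f)/\lambda_2(G),
\]
so $\sum_vY_v\preceq10I$. Apply Lemma~\ref{lem:rare} to $X_v=\one\{v\in B^+\}Y_v$. \done

The next lemma shows that every vertex has mostly typical neighbors at all later times. This includes vertices of degree one.

\begin{lem}\label{lem:local}
Uniformly in $t'\ge t$, the following variable is negligible:
\[
\beta(t,t')=\sup_{s\ge t}\ \max_v\ \frac{|N_s(v)\cap B_{t'}|}{\max\{1,k_v(s)\}} .
\]
\end{lem}
\emph{Proof:} Fix $v$. We first replace $B_{t'}$ by a set that is independent of the edges at $v$. In this paragraph $\bd_w$ and $\zeta_e$ refer to time $t'$. Let $W^+$ consist of those $w\ne v$ for which either $\bd_w<3/\alpha$, or the sum of $\zeta_e$ over the outgoing edges of $w$ not containing $v$ exceeds $\alpha\bd_w/3$ in absolute value. Define $W^-$ using incoming edges, and put $W=W^+\cup W^-$. Then $B_{t'}\setminus\{v\}\subseteq W$. If $\bd_w<3/\alpha$, then $p(t')\le1/2$ and $\ell_w\le6/\alpha$ by~\eqref{eq:r}. Together with Lemma~\ref{lem:scalar}, this gives
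\[
\Pb[w\in W^\pm]\le\pi_w:=O\big(e^{-\alpha^2\ell_w/36}\big).
\]

Membership in each of $W^+$ and $W^-$ is independent across vertices. For a fixed set $F$, sum over its $2^{|F|}$ splittings between $W^+$ and $W^-$ and use Cauchy--Schwarz. This gives $\Pb[F\subseteq W]\le\prod_{w\in F}2\sqrt{\pi_w}$. By Maclaurin's and Jensen's inequalities, a uniformly random set of $j$ host neighbors of $v$, chosen independently of $W$, lies in $W$ with probability at most $(Km_v^c)^j$. Here $c=\alpha^2/72$ and $K=O(1)$.

The order in which the edges at $v$ arrive is uniform, and it is independent of $k_v(t)$ and $W$. Put $b=ac/5$. By~\eqref{eq:m}, for small $\eta$, the probability that at least $ak$ of the first $k$ neighbors lie in $W$ is at most
\[
2^k(Km_v^c)^{ak}\le m_v^{4bk}.
\]
If the ratio for $v$ exceeds $a$ at some time $s\ge t$, this event occurs for some $k\ge\max\{1,k_v(t)\}\ge(1+k_v(t))/2$. The probability $P_v$ of this is therefore bounded by
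\[
P_v\le2m_v^{2b}\,\E\big[m_v^{2bk_v(t)}\big]=2m_v^{2b}\big(q+pm_v^{2b}\big)^{d_v}\le2m_v^{2b}\exp\big(-\ell_v+\ell_ve^tm_v^{2b}\big).
\]
By~\eqref{eq:m}, $e^tm_v^b\le1$ once $\eta\le b$. Hence $P_v\le2m_v^{2b}\exp(-\ell_v+\ell_vm_v^b)$.

If $\ell_v\le m_v^{-b}$, then $P_v=o(e^{-\ell_v})$. Otherwise $P_v\le\exp(-m_v^{-b}/2)=o(m_v)$. Summing over $v$ and using~\eqref{eq:m} gives $\sum_v P_v=o(\mu)$. \done

\section{Spectra of Unions of Random Graphs}\label{sec:main}
We now combine these estimates. In Lemma~\ref{lem:split} and the proof of Theorem~\ref{thm:main}, all constants implied by $O(\cdot)$ are absolute.

\subsection{Solution to Problem~\ref{prob}}
Fix $\Theta\ge5$ and put $a=\alpha/\Theta^2$. For admissible $t$ let $t'=(1+\alpha)t$. Call $t$ \emph{good} if $\Theta_t,\Theta_{t'}\le\Theta$ and the following are all at most $a$:
\begin{itemize}
\item the variables $Z$ of Lemmas~\ref{lem:additive} and~\ref{lem:bad}, at both times $t$ and $t'$;
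\item the variables $\beta(t,t)$ and $\beta(t,t')$.
\end{itemize}

Suppose that $t$ is good, and put $B=B_t\cup B_{t'}$. In every $U_s$ with $s\ge t$, each vertex has at most a fraction $2a$ of its neighbors in $B$. The same is true in $G$, because $U_s=G$ for large $s$. In particular $B\ne V$. Every $f$ thus has a unique decomposition
\[
f=f_0+\phi,
\]
in which $\phi$ vanishes outside $B$ and $f_0$ is harmonic in $G$ at each vertex of $B$.

\begin{lem}\label{lem:split}
Let $t$ be good and $s\in[t,t']$. Put $X=p(t)\En(f_0)$ and $Y=\sum_{v\in B}k_v(s)\phi_v^2$. Then $\En_s(f)$ and $\En_s^*(f)$ both equal $(1+O(\sqrt\alpha))(X+Y)$.
\end{lem}
\emph{Proof:} By concavity, $p(t)\le p(s)\le p(t')\le(1+\alpha)p(t)$. Since degrees increase with time, $\theta_v(s)=1+O(\alpha)$ outside $B$, and $\theta_v(s)\le2\Theta$ everywhere. Write $p=p(t)$ and $\bd_v=pd_v$. Let $g$ and $h$ be formed from $f_0$, so that $h=0$ on $B$ and $\sum_v\bd_vh_v^2\le2X$.

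\emph{The random graph.} Lemma~\ref{lem:additive} shows that $\En_t(f_0)$ and $\En_{t'}(f_0)$ both equal $(1+O(\alpha))X$. By monotonicity,
\begin{equation}\label{eq:f0}
\En_s(f_0)=(1+O(\alpha))X,\qquad\En_s(f_0)-\En_t(f_0)=O(\alpha)X .
\end{equation}
The edges of $U_s$ inside $B$ satisfy
\[
2\sum|\phi_v\phi_w|\le\sum_{v\in B}|N_s(v)\cap B|\,\phi_v^2\le2aY,
\]
so $\En_s(\phi)=(1+O(\alpha))Y$.

It remains to show that $\En_s(f_0,\phi)=O(\sqrt{\alpha XY})$. By~\eqref{eq:f0} and Cauchy--Schwarz, the edges of $U_s\setminus U_t$ contribute at most this much. For $U_t$, write $\phi=\phi_1+\phi_2$, where $\phi_2$ is the restriction of $\phi$ to $S_t$.

We have $p\En(\phi_1)\le2\sum_v\bd_v\phi_1(v)^2\le12Y$, and harmonicity gives $\En(f_0,\phi_1)=0$. Apply the polarized form of Lemma~\ref{lem:additive} to $f_0$ and $\phi_1$. Its degree term involves only vertices outside $B$, where $|k_v(t)-\bd_v|\le\alpha\bd_v$. With Lemma~\ref{lem:smooth}, this gives $\En_t(f_0,\phi_1)=O(\alpha\sqrt{XY})$.

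For $v\in B$ and $w\sim v$ we have
\begin{equation}\label{eq:grad}
(f_0(v)-f_0(w))^2\le2(g_v-g_w)^2+2h_w^2 .
\end{equation}
A vertex $w\notin B$ has at most $2a(1+\alpha)\bd_w$ neighbors in $S_t$ in the graph $U_t$. So~\eqref{eq:bad2} gives
\[
\sum_{v\in S_t}\sum_{w\in N_t(v)}(f_0(v)-f_0(w))^2=O(a)X .
\]
By Cauchy--Schwarz,
\[
\En_t(f_0,\phi_2)=\sum_{v\in S_t}\phi_v\sum_{w\in N_t(v)}(f_0(v)-f_0(w))=O(\sqrt{aXY}).
\]
This proves the claim for $\En_s$.

\emph{The degree-corrected graph.} By~\eqref{eq:bad1} at times $t$ and $t'$ and by~\eqref{eq:grad}, the edges meeting $B$ contribute at most $12aX$ to $X$. Their weights in $L_s^*$ are $O(\Theta^2p)$, so they contribute $O(\alpha)X$ to $\En_s^*(f_0)$. All other edges have weight $(1+O(\alpha))p$. Hence $\En_s^*(f_0)=(1+O(\alpha))X$.

The total weight at a vertex $v$ is
\[
k_v(s)\cdot\frac1{d_v}\sum_{w\sim v}\theta_w(s)=(1+O(\alpha))k_v(s),
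\]
and at most $4\Theta a\,k_v(s)$ of it leads into $B$. Hence $\En_s^*(\phi)=(1+O(\alpha))Y$. Finally, only edges meeting $B$ contribute to $\En_s^*(f_0,\phi)$, so this term is $O(\sqrt{\alpha XY})$. \done

We can now prove the main result.

\begin{thm}[Solution to Problem~\ref{prob} for local hosts]\label{thm:main}
For every $\eps\in(0,1)$ there is an $\eta>0$ such that the following holds for every $\eta$-local host $G$. With probability at least $1-\eps$, simultaneously for all $t\ge\tau$,
\begin{itemize}
\item[(a)] $L_t=(1\pm\eps)L_t^*$, and in particular $U_t$ is connected;
\item[(b)] $\nu_i(U_t)=(1\pm\eps)\,\nu_i(G)$ for all $i=1,\dots,n$;
\item[(c)] $\lambda_2(U_t)\ge(1-\eps)\min\{\delta(U_t),\ p(t)\lambda_2(G)\}$.
\end{itemize}
\end{thm}
\emph{Proof:} Take $M=9/\eps$, and let $\alpha$ be a sufficiently small absolute multiple of $\eps^2$. The times $t_j=(1+\alpha)^jt_0$ satisfy
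\[
\mu(t_j)\le\mu(t_0)e^{-(t_j-t_0)\delta(G)}\le Me^{-j\alpha/M}.
\]
Thus $\sum_j\mu(t_j)$ is bounded in terms of $M$ and $\alpha$. By~\eqref{eq:Theta}, we can choose $\Theta$ so that $\Theta_{t_j}\le\Theta$ for all $j$, except with probability $\eps/3$. This fixes $a$. Next choose $\eta$ so small that the probabilities that the negligible variables exceed $a$ sum over $j$ to at most $\eps/3$. With Lemma~\ref{lem:start}, we find that with probability at least $1-\eps$, $\tau>t_0$ and every $t_j$ is good.

Assume this event and let $s\ge\tau$. Choose $t=t_j$ with $s\in[t,t']$, and use the notation of Lemma~\ref{lem:split}. That lemma gives $L_s=(1+O(\sqrt\alpha))L_s^*$. All weights in $L_s^*$ are positive, so $U_s$ is connected. This proves (a).

For (b), let $X'=\sum_v\bd_vf_0(v)^2$, with $\bd_v=p(t)d_v$ as before. For $v\in B$, harmonicity gives $d_vf_0(v)^2\le\sum_{w\sim v}f_0(w)^2$. Summing shows that $\sum_{v\in B}\bd_vf_0(v)^2\le2aX'$. Since $\theta_v(s)\le2\Theta$, it follows that
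\[
\sum_vk_v(s)f_v^2=(1+O(\sqrt\alpha))(X'+Y).
\]
Define $\tilde f=f_0+\tilde\phi$, where $\tilde\phi_v=(k_v(s)/\bd_v)^{1/2}\phi_v$. As no vertex is isolated, $f\mapsto\tilde f$ is a linear bijection. We have $\En(f_0,\tilde\phi)=0$, and each vertex has at most a fraction $2a$ of its host neighbors in $B$. Therefore
\[
p(t)\En(\tilde f)=(1+O(\alpha))(X+Y),\qquad\sum_v\bd_v\tilde f_v^2=(1+O(\sqrt\alpha))(X'+Y).
\]
So the normalized Rayleigh quotient of $f$ in $U_s$ and that of $\tilde f$ in $G$ agree up to a factor $1+O(\sqrt\alpha)$. The Courant--Fischer theorem gives (b).

For (c), start with a function orthogonal to $\one$, and add a constant to it so that the resulting $f$ has $f_0\perp\one$. This preserves the energy and does not decrease the norm. Put $X''=\En(f_0)/\lambda_2(G)\ge\|f_0\|^2$. On $B$ the function $f_0$ equals its neighborhood average, so~\eqref{eq:bad3} gives $\sum_{v\in B}f_0(v)^2\le2aX''$. Hence
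\[
\|f\|^2\le X''+2\sqrt{2aX''}\,\|\phi\|+\|\phi\|^2\le(1+\sqrt{2a})\big(X''+\|\phi\|^2\big).
\]
On the other hand, Lemma~\ref{lem:split} gives
\[
\En_s(f)\ge(1-O(\sqrt\alpha))\big(p(s)\lambda_2(G)X''+\delta(U_s)\|\phi\|^2\big).
\]
Dividing proves (c). \done

The bound in (c) is attained, apart from an initial period in which a single vertex can have bounded expected degree.

\begin{thm}\label{thm:l2}
For every $\eps\in(0,1)$ there are $C,\eta>0$ such that, for every $\eta$-local host $G$, with probability at least $1-\eps$,
\[
\lambda_2(U_t)=(1\pm\eps)\min\{\delta(U_t),\ p(t)\lambda_2(G)\}\qquad\text{for all }t\ge C/\delta(G).
\]
If $G$ is regular, this holds for all $t\ge0$.
\end{thm}
\emph{Proof:} Both sides vanish for $t<\tau$, so the lower bound follows from Theorem~\ref{thm:main} with $\eps/3$ in place of $\eps$. Fiedler's inequality gives $\lambda_2(U_t)\le(1+\eta)\delta(U_t)$.

Let $f\perp\one$ be a unit eigenvector for $\lambda_2(G)$, and write $\delta=\delta(G)$. Locality gives $R_{uv}\le4/\delta$ on edges. Hence the numbers $c_{uv}=\delta(f_u-f_v)^2/(4\lambda_2(G))$ lie in $[0,1]$, and they sum to $\delta/4$. With $x=\eps/3$, Lemma~\ref{lem:scalar} gives
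\[
\Pb\big[\En_t(f)\ge(1+x)p(t)\lambda_2(G)\big]\le2e^{-x^2t\delta/16}.
\]
For large $C$, these probabilities sum to at most $\eps/3$ over the times $t=(1+x)^jC/\delta$, $j\ge0$. Outside these events, monotonicity gives $\lambda_2(U_t)\le\En_t(f)\le(1+x)^2p(t)\lambda_2(G)$ for all $t\ge C/\delta$, and $(1+x)^2\le1+\eps$.

If $G$ is regular, then $\mu(C/\delta)=ne^{-C}>M$ for $M=9/\eps$ and small $\eta$. So $C/\delta<t_0$, and by Lemma~\ref{lem:start} we have $\tau>C/\delta$ except with probability $\eps/3$. \done

\begin{rem}
For irregular hosts the restriction on $t$ is needed in the upper bound. Join one new vertex to $d$ vertices of $K_N$, and let $N\to\infty$ with $d$ large and $t=1/d$. Then $\lambda_2(U_t)$ is asymptotic to the degree of the new vertex. This degree is at least $2$ with probability bounded away from zero, whereas $p\lambda_2(G)\le1+o(1)$. \hfill$\lozenge$
\end{rem}

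\begin{rem}
Consider agents that run consensus over the accumulated graph. Lazy equal-neighbor averaging has relaxation time $2/\nu_2$. By Theorem~\ref{thm:main}(b), on a local host it is already as fast on the first connected union as on the full host, up to a factor $1\pm\eps$. The flow $\dot x=-L_tx$ has rate $\lambda_2$, and Theorem~\ref{thm:l2} shows how this rate continues to grow. \hfill$\lozenge$
\end{rem}

\subsection{Connection Probability and Heterogeneous Edges}
For local hosts, the probability studied in~\cite{source} is determined by the degree sequence up to a small additive error. For a union of $T$ graphs with edge probability $p_1$, substitute $e^{-t}=(1-p_1)^T$ below.

\begin{cor}\label{cor:prob}
For every $\eps>0$ there is an $\eta>0$ such that, for every $\eta$-local host and every $t$,
\[
\Big|\Pb[U_t\text{ is connected}]-\prod_v\big(1-e^{-td_v}\big)\Big|\le\eps .
\]
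\end{cor}
\emph{Proof:} Let $I_v$ indicate that $v$ is not isolated. By Theorem~\ref{thm:main}, it suffices to compare $\E\prod_vI_v$ with $\prod_v\E I_v$. As in~\cite{newman}, Harris's inequality gives
\[
0\le\E\prod_vI_v-\prod_v\E I_v\le\sum_{u<v}\Cov(I_u,I_v).
\]
For the upper bound, telescope the difference and note that $\sum_{u<v}I_u-\prod_{u<v}I_u$ is increasing.

Fix a large $M$. For $t<t_0$, both quantities are at most $3/M$ by Lemma~\ref{lem:start}. For $t\ge t_0$, the covariances sum to
\[
\frac12\sum_vm_v\,d_v\,p\,q^{d_v-1}\le\frac12\sum_vm_v\,\ell_v\,e^{-\ell_v/2}.
\]
By~\eqref{eq:count} and~\eqref{eq:m}, the vertices with $\ell_v\le\frac12\log(1/\eta)$ contribute at most $M^2\sqrt\eta$. The others contribute $o(1)\sum_vm_v=o(1)$. \done

Since the host is arbitrary, it may itself be random. This yields a result for unequal edge probabilities, a direction proposed in~\cite{source}.

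\begin{cor}
For every $\eps\in(0,1)$ there is a $C$ with the following property. Let $\hat G$ have $n\ge2$ vertices and independent edges with probabilities $p_{uv}\le p$, where $p\in(0,1)$. Suppose that its expected Laplacian $\bar L$ satisfies $\lambda_2(\bar L)\ge Cp\log n$. Then with probability at least $1-\eps$,
\begin{itemize}
\item either $\hat G$ has an isolated vertex, or all its normalized eigenvalues are within a factor $1\pm\eps$ of those of the graph with weights $p_{uv}$;
\item $\lambda_2(\hat G)\ge(1-\eps)\min\{\delta(\hat G),\lambda_2(\bar L)\}$, and the reverse inequality holds with $1+\eps$ if all expected degrees are at least $C$.
\end{itemize}
\end{cor}
\emph{Proof:} Sample a host $G$ with edge probabilities $p_{uv}/p$, and then keep each edge with probability $p$. The result has the law of $\hat G$. Relative to $\bar L/p$, the Laplacian of one edge has norm at most $2/(C\log n)$. By the matrix Chernoff inequality~\cite{tropp}, for $x\in(0,1/2)$, we have $L=(1\pm x)\bar L/p$ except with probability $2n^{1-x^2C/6}$.

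On this event the degrees of $G$ are also within a factor $1\pm x$ of their means. Moreover, $G$ is as local as we wish when $C$ is large, by Lemma~\ref{lem:examples}. Take $x$ small and apply Theorems~\ref{thm:main} and~\ref{thm:l2} at $t=-\log(1-p)\ge p$. \done

\section{Specific Graph Results}\label{sec:specific}
Here $o(1)$ refers to a growing sequence of hosts, and statements about random graphs hold with probability tending to one.

\subsection{Complete Graph and Complete Graph Minus a Cycle}
These are the two examples of~\cite{source}. They are regular of degrees $d=n-1$ and $d=n-3$, and both have $n-4\le\lambda_2(G)\le n$. By Corollary~\ref{cor:prob}, a union of $T$ graphs with edge probability $p_1$ is connected with probability
\[
\big(1-(1-p_1)^{Td}\big)^n+o(1),
\]
uniformly in $p_1$ and $T$. By Theorem~\ref{thm:l2}, $\lambda_2(U_t)=(1+o(1))\min\{\delta(U_t),np(t)\}$ at all times. For the complete graph this agrees with the classical threshold and with~\cite{kob}.

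\subsection{Hypercubes and Thick Cycles}
The $d$-dimensional hypercube is edge-transitive and regular, with $\lambda_2(G)=2$ and $\nu_2(G)=2/d$. Its isolated vertices disappear at $p=1/2+o(1)$. Our theorems give
\[
\lambda_2(U_\tau)=1+o(1),\qquad\nu_2(U_\tau)=\frac{2+o(1)}d .
\]
For fixed $p>1/2$, the minimum degree is at least $2$, because $2^d(q^d+dpq^{d-1})\to0$. Therefore
\[
\lambda_2(U_t)=2p+o(1).
\]
The additive errors in~\cite{chunghorn,oliveira} are of constant order here, while the normalized gap tends to zero.

Next, replace each vertex of a cycle of length $m\ge4$ by an independent set of size $k$, and each edge by a complete bipartite graph. This host is edge-transitive with degree $2k$. As $k\to\infty$, we obtain
\[
\nu_2(U_\tau)=(1+o(1))\big(1-\cos(2\pi/m)\big),
\]
however quickly $m$ grows with $k$.

\subsection{Cliques Joined Through a Few Hubs}
This example shows that locality cannot be replaced by large minimum degree, and that $\eta$ must tend to zero with $\eps$. Fix $k\ge3$. Take $m$ disjoint cliques of size $m$, and add $k$ hubs adjacent to all other vertices. The formula for the spectrum of a join gives $\lambda_2(G)=k$. So $G$ is $(2/k)$-local, and $\delta(G)\to\infty$ as $m\to\infty$.

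Let $p=3\log m/m$. Then $U_t$ has no isolated vertex. The numbers of edges from the cliques to the hubs are independent binomial variables of mean $pkm=3k\log m$. Put $x=1/(2\sqrt k)$. By Stirling's formula, each of them is at most $(1-x)pkm$ with probability
\[
m^{-3k\,(x+(1-x)\log(1-x))+o(1)}\ge m^{-3/4+o(1)}.
\]
So some clique $K$ has $\En_t(\one_K)\le(1-x)pkm$.

By Chernoff's inequality, $\theta_v=1+o(1)$ at the hubs, and $\theta_v$ has average $1+o(1)$ on every clique. Thus $\En_t^*(\one_K)=(1+o(1))pkm$. Using $\one_K$ as a test function also gives $\lambda_2(U_t)\le(1-x+o(1))pk$, while $\min\{\delta(U_t),p\lambda_2(G)\}=pk$. Parts (a) and (c) of Theorem~\ref{thm:main} therefore fail for every $\eps<1/(2\sqrt k)$. In particular, that theorem requires $\eta=O(\eps^2)$.

\section{Conclusion}\label{sec:conclusion}
On a host with local resistances, a union of random graphs acquires the normalized spectrum of the host as soon as it loses its last isolated vertex. From then on, its Laplacian is determined by its degrees up to a small relative error. Two questions remain open. The first is the best dependence of $\eta$ on $\eps$. The second concerns hosts that are not local, where the last example suggests that the fluctuations of larger vertex sets must be added to those of the degrees.

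\end{document}
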